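# Global observers without norm estimators for ODE systems with accelerating symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design global observers for ODE systems having an exact or approximate one-parameter symmetry with detectable linear part. The group must be global, stretch time exponentially, contract states and outputs by a time-independent action, and satisfy bounds on its inverse and on its action on disturbances. For these groups we strengthen Battilotti's global observer theorem by removing the norm estimator, its Lyapunov and growth assumptions, and forward completeness. The observer has the order of the plant, and its gain is a static function of the output and the estimate. For disturbances below a known bound, the error estimate holds from a preassigned time on, uniformly in all initial conditions, and has a smaller disturbance gain. For diagonal dilations, this gain can be brought arbitrarily close to the best value possible on the class.

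## I. Introduction

High-gain observers [2] converge when their gain dominates the Lipschitz constant of the nonlinearities along the solution. If that constant grows with the state, a fixed gain gives only a semiglobal result. Homogeneous corrections [3], [4] work globally under conditions on the increments of the nonlinearities. Beyond these conditions, the usual remedy is to add a gain update law [5], [6], a state-norm estimator [7], [8], or a switching scheme [9]. In particular, [7] uses a norm estimator to obtain convergence within the domain of definition of the solutions, for globally completely observable and output-to-state stable systems. Fixed-time and prescribed-time designs exist for linear systems [10], [11] and for triangular systems under Lipschitz or boundedness assumptions ([12] and references therein).

Symmetries were used in [13] to construct locally convergent observers. Battilotti [1] obtains global ones from symmetries that contract solutions into a region where the linearization dominates. His global result, [1, Theorem 5.3], is the closest to ours. Besides an exact contracting symmetry and a detectable linearization, it requires forward completeness, a Lyapunov function for norm estimation (Assumption SINE), and a growth condition linking that function to the group (Assumption GS.6). Its observer has order $n+1$ and a gain that never decreases, and its error bound is asymptotic.

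Our contributions concern *accelerating* groups, which stretch time exponentially (Sections III and IV), under Assumptions G.1–G.4 below.

- In Section V-B we remove forward completeness, SINE and GS.6 (Theorem 5.1). The observer has order $n$ and is time-invariant when the plant is. Given a bound on the disturbances, its error estimate holds after any preassigned time, uniformly in all initial conditions. Approximate symmetries suffice, whereas [1] uses its asymptotic symmetries only semiglobally. We know of no earlier global observer without dynamic extension for this class.
- In Section V-C we show that a diverging lower bound on the gain makes the disturbance bound unnecessary. If disturbances contract faster than states, convergence is then exact, in infinite or prescribed time. The prescribed-time theorem of [1] concerns linear systems.
- In Section V-D we determine the optimal disturbance gain for diagonal dilations (Theorem 5.2).

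We do not cover everything in [1, Theorem 5.3], which also allows local, time-dependent or non-accelerating groups and time-varying linearizations. Our bound on the inverse group is also more restrictive. We do cover its Example 5.1 and, for smooth systems of positive degree, its Example 5.2. Example 5.2 below shows that acceleration cannot simply be omitted.

The contraction principle, the form of the bounds on the group and the output injection come from [1]. Our gauges are nonlinear versions of the canonical homogeneous norm [14], and related implicit Lyapunov functions appear in [10]. Lemma 5.1 is related to the matrix inequalities of [15], and we prove it by averaging along the group, as in [16]. Combining a global capture phase with a local observer is the theme of [17], and capture by rescaling recalls [18].

We consider systems

$$\dot x=F(t,x,d),\qquad y=H(t,x,d),\qquad t\ge0, \tag{1}$$

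with $x\in\mathbb R^n$, $d\in\mathbb R^m$, $y\in\mathbb R^{n_y}$ and smooth $F,H$. Disturbances $d$ are measurable and bounded. Solutions are maximal and may have a finite escape time.

## II. Notation

▶ *(norms).* $\|\cdot\|$ is the Euclidean norm or its induced norm, and $\|d\|_\infty=\sup_t\|d(t)\|$.

▶ *(monotone functions).* $\mathcal K$ is the set of continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. $\mathcal L$ is the set of continuous, positive, nonincreasing functions on $[0,\infty)$ that tend to $0$.

▶ *(derivatives).* $\partial$ is the Jacobian with respect to the arguments other than $t$.

## III. Accelerating groups of transformations

**Definition 3.1** *(Accelerating and contracting groups).* A smooth one-parameter group, defined for all $p\in\mathbb R$, is *accelerating* if it has the form

$$\Psi_p(t,x,d,y)=\big(e^pt,\ \Psi^x_p(x),\ \Psi^d_p(x,d),\ \Psi^y_p(y)\big),\qquad \Psi^d_p(x,0)=0 .$$

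Let $g^x,g^y$ be the generators of $\Psi^x,\Psi^y$. The group is *contracting* if the origin is a globally attractive equilibrium of both generators and $G^x=\partial g^x(0)$, $G^y=\partial g^y(0)$ are Hurwitz. ◀

A time action $e^{\gamma p}t$ with $\gamma>0$ reduces to this form by rescaling $p$. We write $x_p,d_p,y_p$ for the transformed variables, and similarly $\hat x_p=\Psi_p^x(\hat x)$.

**Example 3.1** *(Diagonal dilations).* Multiply $t$ by $e^p$ and each coordinate of $x,d,y$ by $e^{-wp}$, where $w>0$ is the *weight* of that coordinate. This group is accelerating and contracting. ◀

## IV. Approximate symmetries of ODE systems

Define the transformed system by

$$F_p(t,x_p,d_p)=e^{-p}\,\partial\Psi^x_p(x)F(t,x,d),\qquad H_p(t,x_p,d_p)=\Psi^y_p(H(t,x,d)).$$

For constant $p$, solutions of (1) satisfy $\dot x_p=e^pF_p(t,x_p,d_p)$ and $y_p=H_p(t,x_p,d_p)$. The group is an *exact symmetry* if $(F_p,H_p)(t,\cdot)=(F,H)(e^pt,\cdot)$.

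**Definition 4.1** *(Approximate symmetries).* The group is an *approximate symmetry* with linear part $(A,B,C,D)$ if there are $R>0$, $\xi\in\mathcal K$ and $\lambda\in\mathcal L$ such that

$$\|(F_p,H_p)(t,0,0)\|\le\lambda(p),\qquad 
\left\|\partial(F_p,H_p)(t,\chi,u)-\begin{pmatrix}A&B\\C&D\end{pmatrix}\right\|\le\xi(\|(\chi,u)\|)+\lambda(p) \tag{2}$$

for all $t,p\ge0$ and $\|(\chi,u)\|\le R$. ◀

Every exact contracting symmetry of a time-invariant system is an approximate one, and its linear part is the linearization at the origin. Indeed, $(F_p,H_p)=(F,H)$, and letting $p\to\infty$ shows that $(F,H)(0,0)=0$.

**Example 4.1** *(Polynomial systems).* Consider

$$y^{(n)}=f(t,y,\dot y,\dots,y^{(n-1)})+h(t,y)\,d,\qquad x_i=y^{(i-1)}. \tag{3}$$

Here $f,h$ are polynomials of degree at most $k\ge1$ whose coefficients are smooth bounded functions of $t$. Suppose that each monomial $\prod_j(y^{(j)})^{m_j}$ of $f$ satisfies $\sum_j jm_j\le n-1$. Powers of $y$ itself are unrestricted.

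Set $a=1/(2k+1)$ and give $y$, $x_i$, $d$ the weights $a$, $a+i-1$, $n-\frac12$. In $F_p$, each monomial of $f$ is multiplied by at most $e^{(a(k-1)-1)p}$, and each monomial of $hd$ by at most $e^{(a(k-1)-1/2)p}$. Both factors tend to zero. Hence (2) holds, with $(C,A)$ the observable chain of integrators and $B=0$, $D=0$. ◀

## V. Symmetry-based observers

A norm estimator serves to keep the group parameter large compared with the state. We replace it by two instantaneous quantities, the sizes of the output and of the estimate. While the output is small relative to the state, the symmetry forces the state to shrink. So there is soon a time window on which the output, together with a fixed lower bound, reveals an adequate gain. Acceleration makes that window long in transformed time, and the observer captures the state during it. Afterwards the estimate supplies the missing size information.

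### A. Assumptions and gauges

**Assumption G.1:** $\Psi_p$ is accelerating and contracting, and is an approximate symmetry of (1) with linear part $(A,B,C,D)$. ◀

**Assumption G.2:** There are $R,r>0$, a positive continuous nondecreasing $\pi_1$, and $\pi_2\in\mathcal L$ with $\ln\pi_2$ $r$-Lipschitz, such that $\|\partial\Psi^x_{-p}(\chi)\|\le\pi_1(\|\chi\|)/\pi_2(p)$ for $p\ge0$ and $\|\chi\|\le R$. ◀

**Assumption G.3:** There are $\pi_3\in\mathcal K$ and a nonincreasing $\pi_4:[0,\infty)\to(0,1]$ such that $\|d_p\|\le\pi_2(p)\pi_4(p)\pi_3(\|d\|)$ for all $p\ge0$, $x$ and $d$. ◀

**Assumption G.4:** $(C,A)$ is detectable. ◀

Assumption G.2 is Assumption S.2 of [1], imposed on a fixed ball and with the added Lipschitz condition. Assumption G.3 with $\pi_4\equiv1$ is Assumption S.3 of [1].

For a diagonal dilation, let $r$ be the largest state weight and $w$ the smallest disturbance weight. If $w\ge r$, then G.2 and G.3 hold with

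$$\pi_1\equiv1,\qquad \pi_2(p)=e^{-rp},\qquad \pi_3(s)=s,\qquad \pi_4(p)=e^{-(w-r)p}. \tag{4}$$

Fix any $K$ such that $A_K=A-KC$ is Hurwitz, and put

$$\Gamma_K=\int_0^\infty\|e^{A_K\tau}(B-KD)\|\,d\tau .$$

**Lemma 5.1.** *Under G.1 and G.4 there are positive definite $P,Q$ and $M>0$ with the following properties, where $|\chi|=\sqrt{\chi^\top P\chi}$ for states and $|v|=\sqrt{v^\top Qv}$ for outputs.*

*(a) $PG^x+G^{x\top}P<0$ and $QG^y+G^{y\top}Q<0$.*

*(b) $\chi^\top PA_K\chi<M\|C\chi\|^2$ for all $\chi\ne0$.*

*(c) $\chi^\top PA\chi<0$ whenever $\chi\neq0$ and $|e^{2G^y}C\chi|\le2|\chi|$.* ◀

Let $\delta>0$ be small. By (a) and global attractivity, every nonzero orbit of $\Psi^x$ or $\Psi^y$ crosses the sphere of radius $\delta$ exactly once, and transversally. Define the *gauges* $\ell^x,\ell^y$ by

$$|\Psi^x_{\ell^x(x)}(x)|=\delta,\qquad |\Psi^y_{\ell^y(y)}(y)|=\delta,\qquad \ell^x(0)=\ell^y(0)=-\infty .$$

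They are smooth away from the origin, and their sublevel sets are compact neighborhoods of it. Moreover, $\ell^x(x_s)=\ell^x(x)-s$, and $\ell^x(x)\le s$ if and only if $|x_s|\le\delta$. The same holds for $\ell^y$.

### B. Global observers with a fixed-time error bound

A *floor* is a nondecreasing function $p_0:[0,T_0)\to[0,\infty)$ such that $e^{-p_0}$ is 1-Lipschitz, with $p_0(t)\to\infty$ as $t\to T_0$ if $T_0<\infty$. The main case is a constant floor. Put

$$b=\max\{p_0(t),\ell^y(y)\},\qquad \hat q=\max\{b,\ell^x(\hat x)\},$$

$$\nu_s=\Psi^y_s(y)-\Psi^y_s(H(t,\hat x,0)),\qquad \beta_s=M\delta^{-2}\|\nu_s\|^2,$$

and $\varphi(s)=\min\{1,\max\{0,2-s\}\}$. With parameters $\omega,\theta>0$, the observer is

$$\dot{\hat x}=F(t,\hat x,0)+e^p\,[\partial\Psi^x_p(\hat x)]^{-1}\big(K\nu_p-\beta_p\,\hat x_p\big), \tag{5}$$

$$p=\max\Big\{b+\omega,\ \ \ell^x(\hat x)+\omega\,\varphi\big(\|\nu_{\hat q}\|/\theta\big)\Big\}. \tag{6}$$

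Its right-hand side is locally Lipschitz. The term $\beta_p\hat x_p$ damps large estimates. The margin $\omega$ is added to $\ell^x(\hat x)$ only for small innovations, which keeps peaking from driving the gain upward.

Along a solution of (1), define

$$q(t)=\max\{p_0(t),\ \ell^x(x(t)),\ \ell^y(y(t))\}.$$

Let $I=[0,t^+)$ be the largest interval on which both the solution and the floor are defined.

**Theorem 5.1.** *Assume G.1–G.4. Let $\varepsilon>0$ and $\Gamma=\pi_1(0)\Gamma_K+\varepsilon$. There are $\delta,\omega,\theta>0$ and, for each $N,T>0$, a number $p_*$ with the following property. For every floor with $p_0(0)\ge p_*$, every solution of (1) with $\|d\|_\infty\le N$, and every $\hat x(0)\in\mathbb R^n$, the solution of (5)–(6) exists on $I$. For all $t\in I$ with $t\ge T$,*

$$\|x(t)-\hat x(t)\|\le\varepsilon e^{-t/\varepsilon}+\Gamma\,\pi_4(p_0(0))\,\pi_3(\|d\|_\infty), \tag{7}$$

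$$|p(t)-q(t)-\omega|\le1. \tag{8}$$

*Moreover, whether $t^+$ is finite or not,*

$$\limsup_{t\to t^+}\|x(t)-\hat x(t)\|\le\Gamma\,\limsup_{t\to t^+}\pi_4(q(t))\,\pi_3(\|d(t)\|). \tag{9}$$
◀

The proofs, including the order in which the parameters are tuned, are in the Appendix.

**Remark 5.1** *(Comparison with [1]).* Suppose $WA_K+A_K^\top W\le-2I$ and $\underline wI\le W\le\overline wI$ with $\underline w>0$. For constant matrices, the bound of [1, Theorem 5.3] is

$$\limsup_{t\to\infty}\|x-\hat x\|\le(\pi_1(0)\Gamma_0+\varepsilon)\,\pi_3(\|d\|_\infty),\qquad
\Gamma_0=8\overline w\sqrt{2\overline w/\underline w}\,(1+\|K\|)(\|B\|+\|D\|).$$

Since $\|e^{A_K\tau}\|\le\sqrt{\overline w/\underline w}\,e^{-\tau/\overline w}$, we have $\Gamma_K\le\Gamma_0/(8\sqrt2)$. In addition, (7) holds from time $T$ on. By (8), with a constant floor the gain is bounded on bounded solutions of a time-invariant plant, and it comes down again after an excursion of the state. ◀

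**Example 4.1 (cont'd).** Here (4) holds with $w-r=\frac12-a>0$, and $\Gamma_K=0$. With $\hat x_{n+1}$ standing for $f(t,\hat x)$, the observer reads

$$\dot{\hat x}_i=\hat x_{i+1}+K_ie^{ip}(y-\hat x_1)-M\delta^{-2}e^{(1-2a)p}(y-\hat x_1)^2\hat x_i .$$

For $\|d\|_\infty\le N$ and $t\ge T$ in $I$, its error is at most $\varepsilon e^{-t/\varepsilon}+\varepsilon\|d\|_\infty$, whatever the initial conditions.

The class (3) contains the Chazy equation $\dddot y=2y\ddot y-3\dot y^2$ and the benchmark $\ddot y=y^k\dot y+(1+y^2)d$ of [1]. For this benchmark, [1] obtains an arbitrarily small disturbance gain only semiglobally. Both equations have solutions with a finite escape time. By (9), the error tends to zero at that time, even when $d\neq0$. ◀

### C. Exact convergence in infinite or prescribed time

**Corollary 5.1.** *Assume G.1–G.4 and take the parameters of Theorem 5.1 for $N=T=1$. Use a floor with $p_0(0)\ge p_*$ and $p_0(t)\to\infty$ as $t\to T_0\le\infty$. Then (9) holds for every bounded disturbance and every solution defined on $[0,T_0)$. If $\pi_4(p)\to0$, then $x(t)-\hat x(t)\to0$ as $t\to T_0$.* ◀

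Suitable floors are $p_*+\ln(1+t)$, and $p_*+\ln\frac{T_0}{T_0-t}$ with $p_*$ increased so that $e^{-p_*}\le T_0$. The corollary gives exact convergence for (3) without knowledge of $\|d\|_\infty$. The price, as in [11], [12], is an unbounded gain.

### D. Optimal error bounds

**Theorem 5.2.** *Assume G.1 and G.4. Suppose that $\Psi_p$ is a diagonal dilation whose disturbance weights are all at least the largest state weight. Define*

$$\kappa=\max\{\|x\|:\ Ax+Bd=0,\ Cx+Dd=0,\ \|d\|\le1\}.$$

*(i) $\kappa$ is finite, and $\inf\{\Gamma_K: A-KC\text{ Hurwitz}\}=\kappa$. Hence, for each $\varepsilon>0$, a suitable $K$ gives Theorem 5.1 with (4) and $\Gamma=\kappa+\varepsilon$.*

*(ii) The linear system $(A,B,C,D)$ satisfies the same assumptions. For that system, every estimator driven by $y$ has $\limsup_{t\to\infty}\|x-\hat x\|\ge\kappa N$ on some solution with $\|d\|_\infty\le N$.* ◀

Thus $\kappa$ is optimal on the class of systems with a given linear part. A particular nonlinear member may allow less.

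**Example 5.1.** The system $\dot x_1=x_2+d$, $\dot x_2=x_1^kx_2$, $y=x_1$, with an integer $k\ge1$, has an exact dilation symmetry. The weights are $1/k$ for $x_1,y$ and $1+1/k$ for $x_2,d$, and $\kappa=1$. The constant solutions $x=(0,\mp N)$, $d=\pm N$ both have zero output. So the gain $1+\varepsilon$ is optimal up to $\varepsilon$ for this nonlinear system itself. ◀

**Example 5.2** *(Acceleration cannot be omitted).* Consider

$$\dot x_1=x_1,\qquad \dot x_2=-x_2,\qquad \dot x_3=-x_3+x_1^2x_2,\qquad y=x_1 .$$

Its linearization is detectable. The dilation with state weights $(1,1,3)$ and output weight $1$, leaving time unchanged, is an exact symmetry. Yet the solutions $(e^t,0,0)$ and $(e^t,2e^{-t},e^t)$ have the same output and diverge from each other. No global observer exists. ◀

## VI. Conclusions

Under G.1–G.4, a contracting symmetry that accelerates time yields a global observer with no dynamic extension. Its error bound is uniform in the initial conditions after a preassigned time, and for diagonal dilations its disturbance gain is arbitrarily close to optimal on the class. We have not treated local or time-dependent groups, partial contraction, or measurement noise that violates G.3.

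## Appendix: Proofs of the main results

### Proof of Lemma 5.1

Put $\Lambda_s=e^{sG^x}$ and $\Lambda^y_s=e^{sG^y}$. The group law gives

$$F_{p+s}(t,\Psi^x_s(\chi),0)=e^{-s}\partial\Psi^x_s(\chi)F_p(t,\chi,0),\qquad H_{p+s}(t,\Psi^x_s(\chi),0)=\Psi^y_s(H_p(t,\chi,0)).$$

Differentiate at $\chi=0$ and let $p\to\infty$. By (2),

$$\Lambda_sA=e^sA\Lambda_s,\qquad C\Lambda_s=\Lambda^y_sC. \tag{10}$$

Let $W>0$ solve $WA_K+A_K^\top W=-2I$, and set $P=\int_0^\infty\Lambda_s^\top W\Lambda_s\,ds$. Then $PG^x+G^{x\top}P=-W$.

If $0\neq\chi\in\ker C$, then $\Lambda_s\chi\in\ker C$ by (10). Therefore

$$\chi^\top PA_K\chi=\chi^\top PA\chi=\int_0^\infty e^s(\Lambda_s\chi)^\top WA_K(\Lambda_s\chi)\,ds=-\int_0^\infty e^s\|\Lambda_s\chi\|^2ds<0 .$$

Compactness of the unit sphere gives (b) for large $M$. It also shows that $\chi^\top PA\chi<0$ whenever $\|C\chi\|/|\chi|$ is small enough. Any $Q$ satisfying (a), multiplied by a large constant, then gives (c). ∎

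### Proof of Theorem 5.1

**Step 0: parameters and elementary estimates.** The letter $c$ denotes positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, depend only on the data in G.1–G.4 and on $K,P,Q,M$.

First choose a small $\eta>0$. Then choose $\delta\le\eta^2$ with $\xi(\sqrt\delta)\le\eta$, and then a large $\omega$. Set

$$\theta=\delta e^{-(2r+2)\omega},\qquad \rho=\delta e^{-(3r+3)\omega}.$$

Finally choose a large $p_*\ge2$ such that

$$\lambda(p_*-2)\le\eta\delta,\qquad \pi_2(p_*-2)\,\pi_3(N)\le\eta\rho .$$

Finitely many further smallness and largeness conditions arise below, and they can be met in this order. Only $p_*$ depends on $N$ and $T$. We use four facts.

(E1) By Lemma 5.1(a), on a fixed ball around the origin the maps $\Psi^x_s,\Psi^y_s$, $s\ge0$, contract distances by $e^{-cs}$. At points of size $O(\delta)$, their Jacobians are $I+O(\eta)$ whenever $s=O(\eta)$, of either sign.

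(E2) In that ball, the logarithmic decay rate of the norm along either flow lies between two positive constants. So for $0<|\chi|\le2\delta$, the gauge of $\chi$ and $\ln(|\chi|/\delta)$ have the same sign and comparable size. For any $p_0,x,y$, put

$$\mathcal N_s=\max\{e^{p_0-s},\ |x_s|/\delta,\ |y_s|/\delta\},\qquad q=\max\{p_0,\ell^x(x),\ell^y(y)\}.$$

It follows that $\mathcal N_q=1$, and that $\mathcal N_s=1+O(\eta)$ implies $q=s+O(\eta)$.

(E3) Let $s\ge p_*-2$. By G.3, $\|d_s\|\le\eta\rho$. By (2), $F_s(t,0,0)=O(\eta\delta)$, and for $\chi,\tilde\chi,u=O(\delta)$,

$$F_s(t,\chi,u)-F_s(t,\tilde\chi,0)=A(\chi-\tilde\chi)+Bu+O(\eta)(\|\chi-\tilde\chi\|+\|u\|).$$

The same holds for $H_s$ with $C,D$.

(E4) By G.2 and (E1), $\|\partial\Psi^x_{-s}(\chi)\|=O(e^{r\omega})$ for $\chi=O(\delta)$ and every $s\le\omega+1$.

**Step 1: a slowly varying reference gain.** Fix $t_0\in I$, and put $s=q(t_0)$ and $\mathcal W=[t_0,t_0+\eta e^{-s}]$. The floor is defined on $\mathcal W$ and varies there by $O(\eta)$, because $e^{-p_0}$ is 1-Lipschitz and $e^{-s}\le e^{-p_0(t_0)}$.

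While $|x_s|\le2\delta$, (E3) gives $\dot x_s=O(\delta)e^s$ and $y_s=Cx_s+O(\eta\delta)$. Hence $\mathcal W\subset I$, and both $x_s$ and $y_s$ vary by $O(\eta\delta)$ on $\mathcal W$. By (E2),

$$q(t)=s+O(\eta),\qquad x_s(t)=x_s(t_0)+O(\eta\delta)\qquad(t\in\mathcal W). \tag{11}$$

Now take $t_0=0$ and $t_{j+1}=t_j+\eta e^{-q(t_j)}$. Since $q$ is bounded on compact subsets of $I$, we have $t_j\to t^+$. Let $\bar p$ be the piecewise linear interpolant of the values $q(t_j)+\omega$. By (11),

$$\bar p=q+\omega+O(\eta),\qquad \dot{\bar p}=O(e^{\bar p-\omega}). \tag{12}$$

The time scale $\tau(t)=\int_0^te^{\bar p}$ increases by at least $\eta e^\omega/2$ on each $[t_j,t_{j+1}]$. Thus $\tau\to\infty$ as $t\to t^+$.

**Step 2: the margin in (6) is a small perturbation.** Let $p^-=\max\{b+\omega,\ell^x(\hat x)\}$. Both $p$ and $p^-$ lie in $[\hat q,\hat q+\omega]$. Define

$$J(s,\sigma)=e^{s-\sigma}\,\partial\Psi^x_{\sigma-s}(\hat x_s)\,(K\nu_s-\beta_s\hat x_s).$$

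By the chain rule, (5) is equivalent, for any $\sigma$, to

$$e^{-\sigma}\partial\Psi^x_\sigma(\hat x)\dot{\hat x}=F_\sigma(t,\hat x_\sigma,0)+J(p,\sigma). \tag{13}$$

If $p\neq p^-$, then (6) gives $\ell^x(\hat x)>b$ and $\|\nu_{\hat q}\|\le2\theta$. Both terms of $\nu_{\hat q}$ are $O(\delta)$. So (E1) gives $\nu_s=O(\theta)$, and hence $\beta_s\hat x_s=O(\theta)$, for all $s\ge\hat q$. By (E4),

$$J(p,\sigma)-J(p^-,\sigma)=O(e^{(r+1)\omega}\theta)=O(\delta e^{-(r+1)\omega})\qquad(\sigma\ge\hat q-1). \tag{14}$$

When $p=p^-$, the left-hand side is zero.

**Step 3: two descent inequalities.** We claim that, almost everywhere,

$$\ell^x(\hat x)\ge b+\omega\ \Longrightarrow\ \tfrac{d}{dt}e^{-\ell^x(\hat x)}\ge c, \tag{15}$$

$$\ell^x(x)\ge b-2\ \Longrightarrow\ \tfrac{d}{dt}e^{-\ell^x(x)}\ge c. \tag{16}$$

Let $v$ be $\hat x$ or $x$, and put $s=\ell^x(v)$ and $\chi=\Psi^x_s(v)$. Differentiating $|\chi|^2=\delta^2$ gives

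$$\chi^\top P\big(\partial\Psi^x_s(v)\dot v+\dot s\,g^x(\chi)\big)=0 .$$

Since $0<-\chi^\top Pg^x(\chi)=O(\delta^2)$, it suffices to prove that

$$e^{-s}\chi^\top P\,\partial\Psi^x_s(v)\dot v\le-c\delta^2. \tag{17}$$

In (15) we have $s=\hat q=p^-$ and $|y_s|\le\delta e^{-c\omega}\le\eta\delta$. Thus $\nu_s=-C\chi+O(\eta\delta)$. By (13), (14) and (E3), the left side of (17) equals

$$\chi^\top PA_K\chi-M\|C\chi\|^2+O(\eta\delta^2).$$

Lemma 5.1(b) gives (17).

In (16) we have $s\ge p_*-2$ and $|\Psi^y_2(y_s)|\le\delta$. Also $\Psi^y_2(y_s)=e^{2G^y}C\chi+O(\eta\delta)$, so $|e^{2G^y}C\chi|\le2|\chi|$. The left side of (17) is $\chi^\top PA\chi+O(\eta\delta^2)$. Lemma 5.1(c) and compactness give (17).

Since $b$ is bounded on compact subsets of $I$, (15) excludes escape of $\hat x$. Therefore $\hat x$ exists on $I$. This conclusion does not use the bound $N$.

**Step 4: a capture window.** Put $t'=e^{2-p_*}/c$, with $c$ as in (16). Suppose that $\ell^x(x)\ge b-2$ throughout $I\cap[0,t']$. On that set,

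$$e^{2-p_*}\ge e^{2-p_0(t)}\ge e^{-\ell^x(x(t))}\ge e^{-\ell^x(x(0))}+ct .$$

This excludes $t'\in I$. It also bounds $x$ and $p_0$, and so excludes $t^+\le t'$. This is a contradiction. Hence there is $t_a\in I$ with $t_a\le t'$ and $\ell^x(x(t_a))<b(t_a)-2$.

Let $s=q(t_a)=b(t_a)$ and $t_c=t_a+\eta e^{-s}$. By (E1), $|x_s(t_a)|\le e^{-2c}\delta$. By (11), on $[t_a,t_c]$ we have $|x_q|\le(1-c)\delta$, and therefore

$$b=q=s+O(\eta),\qquad |x_b|\le(1-c)\delta. \tag{18}$$

Put $\bar b=\omega+\sup_{[t_a,t_c]}b$ and $t_b=t_a+e^{-\bar b}/c$, with $c$ as in (15). Whatever $\hat x(t_a)$ is, (15) gives $\ell^x(\hat x)\le\bar b$ on $[t_b,t_c]$. Since $t_b-t_a=O(e^{-s-\omega})$, for large $\omega$ we obtain

$$p^-=\bar p+O(\eta)\ \text{ on }[t_b,t_c],\qquad \tau(t_c)-\tau(t_b)\ge\eta e^\omega/2,\qquad t_c=O(e^{-p_*}). \tag{19}$$

**Step 5: the error equation.** Put $z=x_{\bar p}-\hat x_{\bar p}$, $u=d_{\bar p}$ and $\Delta=\|z\|+\|u\|$. A prime on $z$ or $\bar p$ denotes $d/d\tau$. By (13),

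$$z'=F_{\bar p}(t,x_{\bar p},u)-F_{\bar p}(t,\hat x_{\bar p},0)-J(p,\bar p)+\bar p'\big(g^x(x_{\bar p})-g^x(\hat x_{\bar p})\big), \tag{20}$$

where $\bar p'=O(e^{-\omega})$ by (12). Also $x_{\bar p}=O(\delta e^{-c\omega})=O(\eta\delta)$.

Consider any $s\ge\hat q$ with $s=\bar p+O(\eta)$. Then $|\hat x_s|\le\delta$, and (E1) and (E3) give

$$\hat x_{\bar p}=O(\delta),\qquad \hat x_s=-z+O(\eta\delta),\qquad \nu_s=Cz+Du+O(\eta\Delta).$$

In particular $\nu_s=O(\delta)$, so $\beta_s=O(1)$ and $\beta_s\delta=O(\|\nu_s\|)=O(\Delta)$. Hence

$$J(s,\bar p)=K(Cz+Du)+\beta_sz+O(\eta\Delta). \tag{21}$$

We show that

$$z'=(A_K-\beta I)z+(B-KD)u+O(\eta\Delta),\qquad 0\le\beta(t)=O(1), \tag{22}$$

holds almost everywhere in each of two cases.

*Case 1: $t\in[t_b,t_c]$.* By (19), formula (21) applies with $s=p^-$. If $p\ne p^-$, then $|\hat x_b|>\delta$ by Step 2. So (18) and (E4) give

$$c\delta\le|x_b-\hat x_b|=O(e^{r\omega})\|z\|.$$

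Then (14) shows that $J(p,\bar p)-J(p^-,\bar p)=O(e^{-\omega})\|z\|$. Substitution in (20) and use of (E3) prove (22).

*Case 2: $\|z\|\le\rho$.* By (E4), $x_q-\hat x_q=O(e^{r\omega}\rho)=O(\eta\delta)$. Applying (E2) to $(p_0,\hat x,y)$ gives $\hat q=q+O(\eta)$. By (E3) and (E4),

$$\nu_{\hat q}=O(e^{r\omega}\rho)=O(e^{-\omega}\theta).$$

Thus $\|\nu_{\hat q}\|\le\theta$, and (6) gives

$$p=\hat q+\omega=\bar p+O(\eta). \tag{23}$$

Formula (21) now applies with $s=p$ and proves (22).

**Step 6: the capture is permanent.** Consider any solution of (22) on an interval $[\tau_0,\tau]$. For small $\eta$, the function $V=\sqrt{z^\top Wz}$, with $W$ as in the proof of Lemma 5.1, satisfies $dV/d\tau\le-cV+O(\|u\|)$. This gives

$$\|z(\tau)\|=O\Big(e^{-c(\tau-\tau_0)}\|z(\tau_0)\|+\sup_{[\tau_0,\tau]}\|u\|\Big).$$

The transition matrix of $A_K-\beta I$ is that of $A_K$ multiplied by the scalar $e^{-\int\beta}\le1$. Apply variation of constants, and bound the remainder in (22) by the preceding estimate. This yields

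$$\|z(\tau)\|\le O(e^{-c(\tau-\tau_0)})\|z(\tau_0)\|+(\Gamma_K+O(\eta))\sup_{[\tau_0,\tau]}\|u\|. \tag{24}$$

We have $z(t_b)=O(\delta)$ and $\|u\|\le\eta\rho$. By Case 1, (19) and (24),

$$\|z(t_c)\|=O\big(\delta e^{-c\eta e^\omega}\big)+O(\eta\rho)=O(\eta\rho).$$

The last equality holds for large $\omega$, because $\rho/\delta$ is only exponentially small in $\omega$.

As long as $\|z\|\le\rho$ after $t_c$, Case 2 and (24) give $\|z\|=O(\eta\rho)<\rho/2$. By continuity, Case 2 holds on all of $[t_c,t^+)$. Increase $p_*$ so that $t_c\le T/2$. Then (12) and (23) prove (8).

**Step 7: return to the original coordinates.** Put $\tilde z=z/\pi_2(\bar p)$ and $\tilde u=u/\pi_2(\bar p)$. Since $\frac{d}{d\tau}\ln\pi_2(\bar p)=O(e^{-\omega})=O(\eta)$, this pair also satisfies an equation of the form (22), and hence (24). By G.2, G.3 and $\bar p\ge q$,

$$\|x-\hat x\|\le\pi_1(O(\delta))\|\tilde z\|,\qquad \|\tilde u\|\le\pi_4(q)\pi_3(\|d\|).$$

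Choose $\eta$ so small that $\pi_1(O(\delta))(\Gamma_K+O(\eta))\le\Gamma$. For $t_c\le t''\le t<t^+$ we get

$$\|x(t)-\hat x(t)\|\le O\big(e^{-c(\tau(t)-\tau(t''))}\big)\|\tilde z(t'')\|+\Gamma\sup_{[t'',t]}\pi_4(q)\pi_3(\|d\|). \tag{25}$$

Letting first $t\to t^+$ and then $t''\to t^+$ proves (9).

For (7), take $t''=t_c$ and $t\ge T$, and put $\bar p_c=\bar p(t_c)\ge p_*$. Then $\tilde z(t_c)=O(e^{r\bar p_c})$. With $c$ as in (25), set $\alpha=c/(2r+2)$. By (12), $e^{-\bar p}$ is $\alpha$-Lipschitz for large $\omega$. Since $t_c\le T/2$, we have both

$$\tau(t)-\tau(t_c)\ge\frac1\alpha\ln\Big(1+\frac{\alpha T}{2}e^{\bar p_c}\Big)\qquad\text{and}\qquad \tau(t)-\tau(t_c)\ge\frac{e^{p_*}t}{2}.$$

Use each inequality for half of the exponent in (25). The first term of (25) is then at most

$$O(1)\,e^{r\bar p_c}\big(Te^{\bar p_c}\big)^{-(r+1)}\exp(-ce^{p_*}t/4)\le O(T^{-r-1})\,e^{-p_*}\exp(-ce^{p_*}t/4).$$

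This is below $\varepsilon e^{-t/\varepsilon}$ for large $p_*$, independently of the initial conditions. Finally $q\ge p_0(0)$, and (7) follows. ∎

### Proof of Corollary 5.1

By Step 3, $\hat x$ exists on $[0,T_0)$ for every bounded $d$. Choose $N>\|d\|_\infty$. The floor eventually exceeds the corresponding $p_*$, while $\delta,\omega,\theta$ do not depend on $N$. The assumptions are uniform in $t$, so Theorem 5.1 applies from that time on and gives (9). The last claim follows from $q\ge p_0\to\infty$. ∎

### Proof of Theorem 5.2

Let $\Lambda_s,\Lambda^d_s,\Lambda^y_s$ be the diagonal dilation matrices. The argument for (10), differentiating now with respect to the disturbance, also gives

$$\Lambda_sB=e^sB\Lambda^d_s,\qquad D\Lambda^d_s=\Lambda^y_sD .$$

So $A,B$ lower weights by one and $C,D$ preserve them. In particular $A$ is nilpotent. By G.4, $\ker A\cap\ker C=\{0\}$, so $\kappa$ is finite.

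*Lower bounds.* The relations just obtained say that the dilation is an exact symmetry of the linear system. Let $(x,d)$ attain $\kappa$. The constant solutions $\pm N(x,d)$ both have zero output, which proves (ii). Also $A_Kx+(B-KD)d=0$, so

$$x=\int_0^\infty e^{A_K\tau}(B-KD)d\,d\tau .$$

Hence $\Gamma_K\ge\kappa$ for every $K$ with $A_K$ Hurwitz.

*Upper bound.* Let $x_2,d_2,y_2$ collect the coordinates of weight $r$, the largest state weight. Let $x_1,y_1$ collect those of lower weight. Some blocks may be empty. When the disturbance coordinates of higher weight vanish, so do the outputs of higher weight, and the linear system is

$$\dot x_1=A_1x_1+A_2x_2+B_2d_2,\qquad \dot x_2=0,\qquad y_1=C_1x_1,\qquad y_2=C_2x_2+D_2d_2 .$$

Since $A_1$ is nilpotent and $\ker A_1\cap\ker C_1=\{0\}$, there is $K_1$ such that $E=A_1-K_1C_1$ is Hurwitz. Define

$$\bar Cx_2+\bar Dd_2=\begin{pmatrix}-C_1E^{-1}(A_2x_2+B_2d_2)\\ C_2x_2+D_2d_2\end{pmatrix}.$$

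Suppose this vector vanishes. Then $x_1=-E^{-1}(A_2x_2+B_2d_2)$ completes $(x_2,d_2)$ to an equilibrium with zero output, so $\|x_2\|\le\kappa\|d_2\|$. On the kernel of $[\bar C\ \bar D]$ we can therefore write $x_2=-Sd_2$. Extending $S$ by zero on the orthogonal complement of its domain gives $\|S\|\le\kappa$. Since $[I\ S]$ vanishes on that kernel, there is $L=[L_1\ L_2]$ with $L\bar C=I$ and $L\bar D=S$.

For small $\mu>0$, define

$$Ky=\big(K_1y_1,\ \mu L_1y_1+\mu L_2y_2\big).$$

Consider a vector or matrix solution of $z'=A_Kz$, and put $\zeta=z_2+\mu L_1C_1E^{-1}z_1$. Direct computation gives

$$z_1'=Ez_1+A_2z_2,\qquad \zeta'=-\mu z_2=-\mu\zeta+O(\mu^2)z_1 .$$

With constants independent of $\mu$ and of the finite integration horizon,

$$\int\|z_1\|=O\Big(\|z_1(0)\|+\int\|z_2\|\Big),\qquad \int\|z_2\|\le\frac{\|\zeta(0)\|}{\mu}+O(\mu)\int\|z_1\| .$$

For small $\mu$, all solutions are thus integrable on $[0,\infty)$, and $A_K$ is Hurwitz. Now let $z(0)$ be the $d_2$-columns of $B-KD$. Then $z_1(0)=B_2$ and $\zeta(0)=-\mu S$, so

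$$\int_0^\infty\|z_2\|\le\kappa+O(\mu). \tag{26}$$

Finally put $K^{(s)}=e^s\Lambda_{-s}K\Lambda^y_s$. The weight relations give

$$A-K^{(s)}C=e^s\Lambda_{-s}A_K\Lambda_s,\qquad B-K^{(s)}D=e^s\Lambda_{-s}(B-KD)\Lambda^d_s .$$

Thus $A-K^{(s)}C$ is Hurwitz, and

$$\Gamma_{K^{(s)}}=\int_0^\infty\big\|\Lambda_{-s}\,e^{A_K\tau}(B-KD)\,\Lambda^d_s\big\|\,d\tau .$$

For $s\ge0$, the dilations multiply each matrix entry by a factor at most one. That factor tends to zero as $s\to\infty$, except on the $(x_2,d_2)$ block, where it equals one. By dominated convergence and (26),

$$\lim_{s\to\infty}\Gamma_{K^{(s)}}\le\kappa+O(\mu).$$

Letting $\mu\to0$ proves (i). ∎
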